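# The spiked matrix model with arbitrary generative priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A generative prior is commonly exploited through a denoiser, plugged into an iterative algorithm such as approximate message passing (AMP). We show that in the spiked Wigner model this strategy matches every low-degree polynomial estimator, whatever the prior. From any polynomial of degree at most $p^{1/9}$ in the $p\times p$ data matrix we construct a Gaussian denoiser, whose running time is polynomial in the number of coefficients. On every spike on which the polynomial has overlap $q$ at noise $\Delta$, the denoiser has overlap $q-\varepsilon$ at noise $\Delta/q$. Our only change to the model is a random relative fluctuation of order $p^{-1/2}$ in the amplitude of the spike. State evolution with the best efficient denoiser therefore bounds all such polynomials, even when denoising is itself hard. As an application we treat centered Lipschitz generative networks with arbitrary, for instance trained, weights. Their low-degree threshold is $\Delta_c=\lim \operatorname{Tr}\Sigma^2/p$, where $\Sigma$ is the covariance of the spike, and a spectral method attains it.

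## 1 Introduction

Aubin, Loureiro, Maillard, Krzakala and Zdeborová [1] proposed to replace sparsity by a generative model in principal component analysis. For a generic prior on the spike $v\in\mathbb R^p$, they proved that the mutual information per coordinate converges to

$$\inf_{q}\Big[\frac{(\rho_v-q)^2}{4\Delta}+\lim_{p\to\infty}\frac1p\, I\big(v;\,v+\sqrt{\Delta/q}\,g\big)\Big],\tag{1}$$

where $g$ is a standard Gaussian vector and $\rho_v=\lim\mathbb E\|v\|^2/p$. Statistically, the prior thus matters only through its denoising problem.

Their algorithmic analysis is restricted to networks with independent Gaussian weights, and they point out that it does not readily cover trained networks. This leaves two questions. Can an efficient algorithm extract more from a prior than a denoiser does? And what is the computational threshold for a trained network? We answer both in the low-degree framework [5].

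**Spiked Wigner model.** We observe

$$Y=\frac{\theta}{\sqrt p}\,vv^\intercal+\sqrt\Delta\,\xi,\qquad \theta=1+\sqrt{K/p}\;\tau.\tag{2}$$

The matrix $\xi$ is symmetric, with independent entries $\xi_{ij}\sim\mathcal N(0,1+\delta_{ij})$ for $i\le j$. The variable $\tau\sim\mathcal N(0,1)$ is independent and unobserved, and $K\ge0$ is a constant.

The usual model is $K=0$. A positive $K$ perturbs the amplitude on the scale at which $\|v\|^2/p$ fluctuates under a separable prior. Given $v$ with $\|v\|^2=O(p)$, it only multiplies the variance of the single Gaussian coordinate $v^\intercal Yv$ by a bounded factor. The models with different $K$ are therefore mutually contiguous.

### 1.1 Considered priors and estimators

Our first two theorems hold spike by spike, and so apply to every prior. The third concerns **Lipschitz generative priors**

$$v=G(z),\qquad z\sim\mathcal N(0,\mathrm I_k),\qquad \mathbb E v=0,\qquad \Sigma=\mathbb E\,vv^\intercal,\tag{3}$$

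where $G:\mathbb R^k\to\mathbb R^p$ is $L$-Lipschitz with $L$ independent of $p$. The architecture, the weights and $k$ are otherwise arbitrary.

An **estimator of degree $D$** is a nonzero polynomial map $F(Y)$ of degree at most $D$, where $D\geq1$. Its values are vectors (to estimate $v$; we set $\ell=1$) or symmetric matrices (to estimate $vv^\intercal$; we set $\ell=2$). Its coefficients may depend on the prior in any way. Its **overlap** at a fixed spike is

$$q_F(v)=\frac1p\left(\frac{\mathbb E\langle F(Y),v^{\otimes\ell}\rangle^2}{\mathbb E\|F(Y)\|^2}\right)^{1/\ell},$$

with expectations over $\xi$ and $\tau$. By Cauchy–Schwarz, a small overlap forces a large error:

$$\mathbb E\|F(Y)-v^{\otimes \ell}\|^2\ge\|v\|^{2\ell}-(p\,q_F(v))^\ell.\tag{4}$$

We score a vector $m$ by

$$\operatorname{gain}(m)=\frac{\|v\|^2-\|v-m\|^2}{p}\le\frac{\langle m,v\rangle^2}{p\|m\|^2}.$$

### 1.2 Summary of main contributions

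**(i) Every low-degree estimator yields a denoiser.** For separable priors the low-degree theory is essentially complete. Montanari and Wein [6] proved that AMP is optimal at constant degree, and Sohn and Wein [7] obtained the weak recovery threshold at polynomial degree. Li [8] extended the optimality of AMP to degree $o(p^{1/60})$. Fu, Jones, Sohn and Wein [9] reached degree $o(p)$ at stable fixed points.

These proofs use the independence of the coordinates of the spike, which also makes optimal denoising easy. For generative priors, denoising can have a hard phase of its own [10]. The general bounds of [11] allow dependence but require a sign condition on cumulants.

Theorem 1 needs no prior. It turns a polynomial for (2) into an efficient denoiser for exactly the channel that appears in (1). This gives a computational counterpart of (1), stated in Corollary 1.

**(ii) Denoising-based AMP matches all low-degree estimators.** Plugging a denoiser into an iterative algorithm is standard [2, 3], and the state evolution of the resulting AMP is known [4]. Theorem 2 shows that nothing is lost in doing so. Started from an arbitrarily weak seed, at slightly smaller noise, AMP matches any given polynomial on every spike. It uses a constant number of products of the data matrix with a vector.

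**(iii) The threshold of a trained network depends only on its covariance.** The thresholds in [1] and the recovery guarantees in [12] are for random weights. Theorem 3 shows that for every prior (3) the low-degree threshold is $\lim\operatorname{Tr}\Sigma^2/p$. It is attained by LAMP, the spectral method of [1].

Our degree range is smaller than that of [9]. The sharp estimation bounds require a large enough constant $K$, and Section 2.2 states what holds for $K=0$. We do not treat the spiked Wishart model.

## 2 Analysis of computationally optimal estimation

### 2.1 Reduction to denoising

**Theorem 1** (From polynomials to denoisers). *Fix $\Delta,\rho,q,b>0$, $\varepsilon\in(0,q)$ and $K\ge4\Delta/q^2$. There are a constant $C$ and a randomized algorithm with the following property for all $p\ge C$.*

*Given the coefficients of an estimator $F$ of degree $D\le p^{1/9}$ and a vector $x\in\mathbb R^p$, the algorithm returns in $p^{CD}$ operations a vector $\eta_F(x)$ with $\|\eta_F(x)\|^2\le\rho p$. For every $v$ such that $\|v\|^2\le\rho p$ and $q_F(v)\ge q$,*

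$$\mathbb P\Big[\operatorname{gain}\Big(\eta_F\big(v+\sqrt{\Delta/q}\,g\big)\Big)\ge q-\varepsilon\Big]\ge1-p^{-b}.$$

*For $K=0$ the same holds with noise variance $\Delta/(2q)$ in place of $\Delta/q$.*

The proof is in Appendix B. The variance $\Delta/q$ cannot be increased. For a uniform spike of norm $\sqrt p$ and $\Delta<1$, PCA has overlap $q=1-\Delta$, and the optimal denoiser at variance $\Delta/q$ has gain $q/(q+\Delta)=q$.

Now take any sequence of priors with $\|v\|^2/p\to\rho_v$ in probability, and degrees $D\le p^{1/9}$. Let $Q_D(r)$ be the supremum of the gains that denoisers of size $p^{O(D)}$ reach on the input $v+g/\sqrt r$, with probability not tending to zero. These denoisers may depend on the prior in any way. The first barrier of the state evolution $q\mapsto Q_D(q/\Delta)$ is

$$q_{\rm alg}=\inf\{q>0:\ Q_D(q/\Delta)<q\}.$$

**Corollary 1** (State evolution with efficient denoisers). *For every $\varepsilon>0$ and every large enough constant $K$, all sequences of estimators of degree $D$ satisfy $\mathbb P[q_F(v)\ge q_{\rm alg}+\varepsilon]\to0$. In particular,*

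$$\liminf_{p\to\infty}\ p^{-\ell}\,\mathbb E\|F(Y)-v^{\otimes\ell}\|^2\ge\rho_v^\ell-(q_{\rm alg}+\varepsilon)^\ell .$$

*Proof.* Choose $q<q_{\rm alg}+\varepsilon$ with $Q_D(q/\Delta)<q$, and let $K\ge4\Delta/q^2$. If $\mathbb P[q_F(v)\ge q]$ did not tend to zero, Theorem 1 would give $Q_D(q/\Delta)\ge q$. The error bound follows from (4). ∎

Thus any limit on denoising, whether information-theoretic or computational, transfers to the matrix problem.

### 2.2 Idea of the proof and role of the amplitude

Rescale $v$ to have bounded norm, and substitute $xx^\intercal$ for the data matrix, where $x$ is a noisy copy of $v$. To reproduce the second moments of $F$, we must add matrix noise. If $x$ has the noise level of Theorem 1, the required variance in a direction $S$ is, to leading order, proportional to

$$\|S\|^2-\frac2q\|Sv\|^2+\frac{K}{2\Delta}(v^\intercal Sv)^2 .$$

This form can be negative, so the substitution is not a true simulation. However, for $K\ge 2\Delta/q^2$ it becomes positive when $v$ is replaced by any $m$ with $\|m\|^2<q$.

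If $F$ has large overlap, its coefficients must therefore distinguish $v$ from every such $m$. We extract from them a direction correlated with $v-m$, improve $m$, and repeat. The outer loop is a boosting argument in the style of [13]. The extraction by random contractions is in the spirit of tensor rounding [14].

The amplitude is needed only to make the form positive in the single direction $S=mm^\intercal$. For $K=0$ one can either pay the factor two in Theorem 1, or restrict to well-behaved estimators. Suppose that in the model $K=0$ the error $p^{-\ell}\|F-v^{\otimes\ell}\|^2$ has bounded moments of all orders, and is at most $(\|v\|^2/p)^\ell-q^\ell$ with probability $1-o(1)$. The likelihood ratio of model $K$ to model $0$ is bounded in $L^{1+c}$ for some $c>0$. Hölder's inequality and (4) then give $q_F(v)\ge q-o(1)$ for every fixed $K$, so the sharp conclusions apply to $F$.

## 3 Approximate message passing with arbitrary priors

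The denoisers of Theorem 1 need not be continuous. We therefore use an orthogonalized form of AMP, as in [15, 16], in which a projection replaces the Onsager term.

The algorithm receives a matrix $Y'$ from (2) with noise $\Delta'$, and a seed $v+\sqrt{\Delta_0}\,g$. The constant $\Delta_0$ may be arbitrarily large. The seed plays the role of the small initial overlap in the state evolution of [1].

> **Algorithm 1.** The parameters are levels $q_{(1)},\dots,q_{(T)}$ and denoisers $\eta_1,\dots,\eta_T$.
>
> Split the seed into independent noisy copies of $v$: a copy $m^0$ with noise variance $2\Delta_0$, and copies $y^1,\dots,y^T$ with noise variance $2T\Delta_0$.
>
> For $t=1,\dots,T$:
>
> 1. Choose a unit vector $e_t\perp e_1,\dots,e_{t-1}$ with $m^{t-1}\in\operatorname{span}(e_1,\dots,e_t)$. Let $P_t$ be the projector on this span.
> 2. Set $\alpha_t=\langle y^t,e_t\rangle/\sqrt p$ and $A_t=\sum_{s\le t}\alpha_s^2$.
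> 3. Set $B^t=(\mathrm I-P_t)Y'e_t+\alpha_t\sqrt p\sum_{s\le t}\alpha_se_s$.
> 4. Let $x^t$ be $A_t^{-1}\sum_{s\le t}\alpha_sB^s$ plus fresh Gaussian noise of variance $(\Delta/q_{(t)}-\Delta'/A_t)_+$.
> 5. Set $m^t=\eta_t(x^t)$.

**Theorem 2** (AMP matches every polynomial). *Fix $\Delta,\Delta_0,\rho,q>0$ and $\varepsilon\in(0,1)$. Let $\Delta'=(1-\varepsilon)\Delta$, $q_{(1)}=q^2/(q+2\Delta_0)$ and $K\ge4\Delta/q_{(1)}^2$. There is a constant $T$ with the following property.*

*From any estimator $F$ of degree $D\le p^{1/9}$ one obtains denoisers, running in $p^{O(D)}$ operations, for which Algorithm 1 satisfies*

$$\mathbb P\big[\operatorname{gain}(m^T)\ge(1-\varepsilon)q\big]=1-o(1).$$

*This holds uniformly over all $v$ with $\|v\|^2\le\rho p$ whose overlap $q_F(v)$ at noise $\Delta$ is at least $q$.*

The proof is in Appendix C. It uses only the performance guarantee of the denoisers, so any others with the same guarantee may be substituted.

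## 4 Spectral methods for trained generative priors

For a prior (3), let $\rho_p=\operatorname{Tr}\Sigma/p$. Following [1], let $\hat v$ be the leading eigenvector of the LAMP operator

$$\Gamma=\frac1\Delta\,\Sigma\Big(\frac{Y}{\sqrt p}-\rho_p\mathrm I_p\Big).$$

**Theorem 3** (Threshold for Lipschitz generative priors). *Consider priors (3) with $\operatorname{Tr}\Sigma^2/p\to\Delta_c$.*

*(i) If $\Delta<\Delta_c$, then for every fixed $K\ge0$ there is $c>0$ such that $\langle\hat v,v\rangle^2\ge c\,p\|\hat v\|^2$ with probability $1-o(1)$.*

*(ii) If $\Delta>\Delta_c$, then for every $\varepsilon>0$ and every large enough constant $K$, all sequences of estimators of degree at most $p^{1/9}$ satisfy $\mathbb P[q_F(v)\ge\varepsilon]\to0$.*

*(iii) If $\Delta>\Delta_c$ and $K=0$, there are $c,C>0$ such that every scalar polynomial $f$ of degree at most $cp$ satisfies $(\mathbb Ef(Y))^2\le C\,\mathbb Ef(\sqrt\Delta\,\xi)^2$.*

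Part (iii) is the standard low-degree obstruction to strong detection [17]. The proof is in Appendix D.

For the linear network of [1] we have $\Sigma=WW^\intercal/k$, and we recover $\Delta_c=1+p/k$. In general, the theorem says that knowing all the weights of a network gives low-degree estimators the same threshold as knowing only its covariance. It does not say that $\Delta_c$ is the information-theoretic threshold.

# Appendix

## A Definitions and notations

The space $\mathrm{Sym}_p$ of symmetric matrices carries the Frobenius inner product. The letters $g,g',\dots$ denote independent standard Gaussian vectors. Constants $c,C$ depend only on the fixed parameters. Algorithms use real arithmetic and can draw Gaussian variables.

We use four standard facts.

**(A1) Splitting.** By sampling a Brownian bridge, one can turn $v+g/\sqrt r$ into independent copies $v+g_i/\sqrt{r_i}$, for any $r_i>0$ with $\sum r_i=r$.

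**(A2) Signs of polynomials.** If $f$ is a polynomial of degree $d$ in Gaussian variables, then $\mathbb P[f\le\mathbb Ef]\ge9^{-d}/4$.

Indeed, let $h=f-\mathbb Ef$. Hypercontractivity gives $\|h\|_4\le3^{d/2}\|h\|_2$, so $\|h\|_2\le3^d\|h\|_1$ by Hölder's inequality. It remains to use $\|h\|_1/2=\mathbb Eh_-\le\|h\|_2\,\mathbb P[h<0]^{1/2}$.

**(A3) Shifts.** By Cauchy–Schwarz, $\mathbb P[g+h\in E]\le\mathbb P[g\in E]^{1/2}e^{\|h\|^2/2}$ for every fixed $h$.

**(A4) Re-noising.** Fix $\vartheta\in(0,1)$, and suppose $\mathbb P[y+\sigma g\in E]\ge e^{-N}$ with $N\ge1$. Given $y+\vartheta\sigma g$, form $e^{O(N)}$ points by adding independent noises of variance $(1-\vartheta^2)\sigma^2$. With probability at least $1-2e^{-N}$, one of them lies in $E$.

This follows from reverse hypercontractivity [18]: events $E_1,E_2$ of two $\vartheta$-correlated standard Gaussian vectors occur together with probability at least $(\mathbb P[E_1]\mathbb P[E_2])^{1/(1-\vartheta)}$. Hence the set of $g$ for which one trial succeeds with probability below $e^{-2N/(1-\vartheta)}$ has measure at most $e^{-N}$. So $\lceil Ne^{2N/(1-\vartheta)}\rceil$ trials suffice.

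## B Proof of the reduction to denoising

### B.1 Normalization

In this appendix all vectors are divided by $\sqrt p$. Thus $\|v\|^2\le\rho$ and $\operatorname{gain}(m)=\|v\|^2-\|v-m\|^2$. We may assume $q\le\rho$. Put

$$q_j=q-j\varepsilon/4\quad(j=1,2,3),\qquad u=2\Delta/p,\qquad\kappa=K/(2\Delta).$$

We regard $F$ as a polynomial in

$$X=Y/\sqrt p=vv^\intercal+\sqrt u\,\big(Z+\sqrt\kappa\,\tau\,vv^\intercal\big),$$

where $Z$ is standard Gaussian in $\mathrm{Sym}_p$.

Let $\mu=q_1$ if $K\ge4\Delta/q^2$, and $\mu=2q_1$ if $K=0$. Set

$$\sigma^2=\frac{\Delta}{\mu p}=\frac u{2\mu},\qquad\beta=\frac{\sqrt u}{\mu}=O(p^{-1/2}).$$

In both cases the input of the denoiser has noise variance $(q_1/q)\,\sigma^2<\sigma^2$.

Let $\Theta(S,S')$ be a formal power series in two symmetric matrices, and let $H,H'$ be polynomial maps from $\mathrm{Sym}_p$ to a Euclidean space. We write

$$\Theta[H,H']=\Theta(\partial_W,\partial_{W'})\langle H(W),H'(W')\rangle\big|_{W=W'=0}.$$

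Only finitely many terms of $\Theta$ contribute.

### B.2 An exact formula for second moments

For $x\in\mathbb R^p$, define the Wick-ordered substitution

$$F_x(W)=\mathbb E_{g'}F\big((x+i\sigma g')(x+i\sigma g')^\intercal+\sqrt u\,W\big).$$

This is a real polynomial, of degree at most $D$ in $W$ and $2D$ in $x$. It does not depend on $v$.

Let $[S,S']_n=SS'SS'\cdots$ denote the alternating product with $n$ factors. Define $\Psi_v=\exp(E_v-R_v)$, where

$$E_v=\frac12\|S+S'\|^2+\frac\kappa2\big(v^\intercal(S+S')v\big)^2-\frac2\mu\langle Sv,S'v\rangle,$$

$$R_v=\sum_{j\ge1}\frac{\beta^{2j}}{2j}\operatorname{Tr}\big((SS')^j\big)+\frac1\mu\sum_{n\ge3}\beta^{n-2}\,v^\intercal\big([S,S']_n+[S',S]_n\big)v .$$

**Lemma B.1.** *For all polynomial maps $F,F'$ with values in the same Euclidean space, and $x=v+\sigma g$,*

$$\mathbb E\langle F(X),F'(X)\rangle=\mathbb E_g\,\Psi_v[F_x,F'_x].$$

*Proof.* By bilinearity, it suffices to take $F=e^{\langle S,X\rangle/\sqrt u}$ and $F'=e^{\langle S',X\rangle/\sqrt u}$, as formal series in $S,S'$. The logarithm of the left side is

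$$\frac{v^\intercal(S+S')v}{\sqrt u}+\frac12\|S+S'\|^2+\frac\kappa2\big(v^\intercal(S+S')v\big)^2.\tag{5}$$

The right side is $\Psi_v(S,S')\,\mathbb Ee^{\zeta^\intercal M\zeta}$, where $\zeta=(x+i\sigma g',\,x+i\sigma g'')$ and $M=(S\oplus S')/\sqrt u$. The vector $\zeta$ has mean $\zeta_0=(v,v)$, and

$$\Lambda=\mathbb E(\zeta-\zeta_0)(\zeta-\zeta_0)^\intercal=\sigma^2\begin{pmatrix}0&\mathrm I\\ \mathrm I&0\end{pmatrix}.$$

By Wick's formula, the moments of $\zeta$ are the same polynomials in $(\zeta_0,\Lambda)$ as for a real Gaussian vector. Therefore

$$\log\mathbb Ee^{\zeta^\intercal M\zeta}=-\tfrac12\log\det(\mathrm I-2\Lambda M)+\zeta_0^\intercal M(\mathrm I-2\Lambda M)^{-1}\zeta_0 .$$

Expanding, and using $2\sigma^2/\sqrt u=\beta$, this equals

$$\frac{v^\intercal(S+S')v}{\sqrt u}+\frac2\mu\langle Sv,S'v\rangle+R_v.$$

Adding $E_v-R_v$ gives (5). ∎

Now fix $v$ with $q_F(v)\ge q$, and set

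$$\Phi(x)=q_1^\ell\,\Psi_v[F_x,F_x]-\Psi_v\big[\langle F_x,v^{\otimes\ell}\rangle,\langle F_x,v^{\otimes\ell}\rangle\big].$$

Lemma B.1 gives $\mathbb E\,\Phi(v+\sigma g)=(q_1^\ell-q_F(v)^\ell)\,\mathbb E\|F\|^2<0$. Since $\Phi$ has degree at most $4D$, fact (A2) gives

$$\mathbb P[\Phi(v+\sigma g)<0]\ge9^{-4D}/4.\tag{6}$$

### B.3 Positivity

Let $\|m\|^2\le q_2$. Decompose $E_m=O_m(S)+O_m(S')+C_m(S,S')$, where

$$O_m(S)=\tfrac12\|S\|^2+\tfrac\kappa2(m^\intercal Sm)^2,$$

$$C_m(S,S')=\langle S,S'\rangle-\tfrac2\mu\langle Sm,S'm\rangle+\kappa\,(m^\intercal Sm)(m^\intercal S'm).$$

With $a=1-q_2/q_1\in(0,1)$, we claim that

$$C_m(S,S)\ge a^2\|S\|^2.\tag{7}$$

If $K\ge4\Delta/q^2$, then $\kappa\ge\mu^{-2}$. Hence $C_m(S,S)\ge\operatorname{Tr}(SASA)$ with $A=\mathrm I-mm^\intercal/\mu\succeq a\mathrm I$, and (7) follows. If $K=0$, use $\|Sm\|^2\le q_2\|S\|^2$.

Identifying $C_m$ with an operator on $\mathrm{Sym}_p$, we obtain a Hilbert norm on polynomial maps:

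$$\|H\|_m^2=e^{C_m}[H,H]=\sum_k\frac1{k!}\big\langle\partial^kH(0),\,C_m^{\otimes k}\,\partial^kH(0)\big\rangle .$$

The gradient $\partial H$ has one more output index than $H$, ranging over $\mathrm{Sym}_p$. Output indices always carry the Euclidean norm. Applying (7) in one tensor factor of each summand gives, for $\deg H\le D$,

$$\|\partial H\|_m\le B\|H\|_m,\qquad B=\sqrt D/a.\tag{8}$$

For $w\in\mathbb R^p$, let $c_wH=(\partial H)w$. This is the differential operator with symbol $Sw$, and it adds an output index in $\mathbb R^p$. Up to the order of output indices, all these operators commute.

Put $J=e^{O_m(\partial)}F_x$. Let $J\cdot w$ denote $\langle J,w\rangle$ if $\ell=1$, and $Jw$ if $\ell=2$. Let $\delta=\delta_0/B$, for a small constant $\delta_0$. We say that $w$ is **light** for $(x,m)$ if

$$\|J\cdot w\|_m\le\delta\|J\|_m\qquad\text{and}\qquad\|c_w^jJ\|_m\le\delta^j\|J\|_m\quad\text{for all }j\ge1.$$

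**Lemma B.2.** *Let $\delta_0$ be small enough and $p$ large enough. If $\|m\|^2\le q_2$ and $w=v-m$ is light for $(x,m)$, then $\Phi(x)\ge0$.*

*Proof.* Call a *term* an expression

$$P(S,S')=\big\langle \mathcal L\big((Sw)^{\otimes i}\otimes S^{\otimes j}\big),\ (S'w)^{\otimes i'}\otimes S'^{\otimes j'}\big\rangle$$

with $\mathcal L$ linear. Define its *size* as $\|\mathcal L\|_{\rm op}\,\delta^{i+i'}B^{j+j'}$. A product of terms is a term, and sizes multiply.

Suppose that $\deg H\le D$ and $\|c_w^iH\|_m\le\delta^iM$ for all $i\ge0$. By Cauchy–Schwarz and (8),

$$\big|(Pe^{C_m})[H,H]\big|=\big|\langle\mathcal L\,\partial^jc_w^iH,\ \partial^{j'}c_w^{i'}H\rangle_m\big|\le\operatorname{size}(P)\,M^2 .$$

If $U$ is a sum of terms of total size $\omega$, expanding $e^U$ therefore gives

$$\big|(e^Ue^{C_m})[H,H]-\|H\|_m^2\big|\le(e^\omega-1)M^2.\tag{9}$$

We take $U=E_v-E_m-R_v$. With $\bar S=S+S'$,

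$$E_v-E_m=\frac\kappa2\langle\bar Sw,v+m\rangle\big(v^\intercal\bar Sv+m^\intercal\bar Sm\big)-\frac2\mu\big(\langle Sw,S'v\rangle+\langle Sm,S'w\rangle\big).$$

Each of the resulting terms has one factor $Sw$ or $S'w$, and one other matrix factor. Their total size is at most $C\delta B=C\delta_0$.

In $\operatorname{Tr}((SS')^j)$, every index of $S^{\otimes j}$ is paired with an index of $S'^{\otimes j}$. It is therefore a term with $\|\mathcal L\|_{\rm op}\le1$. In $v^\intercal[S,S']_nv$, two indices are contracted with $v$ and the others are paired in the same way, so $\|\mathcal L\|_{\rm op}\le\rho$. Hence $R_v$ has total size at most

$$\sum_{j\ge1}(\beta B)^{2j}+\frac{2\rho}\mu\sum_{n\ge3}\beta^{n-2}B^n=O\big(D^{3/2}/\sqrt p\big)=o(1).$$

Altogether $\omega\le C\delta_0+o(1)$.

By the definition of $J$, we have $\Psi_v[F_x,F_x]=(e^Ue^{C_m})[J,J]$. The same identity holds after contracting the output with $v^{\otimes\ell}$. Apply (9) to $H=J$ with $M=\|J\|_m$, and to $H=\langle J,v^{\otimes\ell}\rangle$ with $M=\rho^{\ell/2}\|J\|_m$.

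The difference $\langle J,v^{\otimes\ell}-m^{\otimes\ell}\rangle$ equals $J\cdot w$ if $\ell=1$, and $\langle J\cdot w,v+m\rangle$ if $\ell=2$. Thus

$$\|\langle J,v^{\otimes\ell}\rangle\|_m\le(q_2^{\ell/2}+C\delta_0)\|J\|_m.$$

Combining these estimates,

$$\Phi(x)\ge\big(q_1^\ell-q_2^\ell-C\delta_0-o(1)\big)\|J\|_m^2\ge0.\qquad∎$$

### B.4 Extracting a direction

Put

$$\gamma=\frac{\delta^2}{3B^2}\asymp D^{-2},\qquad s_0=\frac{\delta^2}{DB^2}\asymp D^{-3}.$$

We take $\delta_0$ small enough that also $\gamma\le\varepsilon^2/(64\rho)$.

Given $x$, $m$ and vectors $w_1,\dots,w_{D-1}$, define positive semidefinite $p\times p$ matrices $\Gamma_0,\dots,\Gamma_D$ by

$$e^\intercal\Gamma_0e=\|J\cdot e\|_m^2,\qquad e^\intercal\Gamma_je=\|c_e\,c_{w_1}\cdots c_{w_{j-1}}J\|_m^2\quad(1\le j\le D).$$

Compute Cholesky factorizations $\Gamma_j=V_jV_j^\intercal$. Let $\mathcal E$ be the list of normalized nonzero columns of all the $V_j$. This takes $p^{O(D)}$ operations and does not use $v$.

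**Lemma B.3.** *Suppose that $w$ is not light for $(x,m)$. Let $w_i=w+\sqrt s\,g_i$ with $s\le s_0$. With probability at least $9^{-2D}/4$, some $e\in\mathcal E$ satisfies $\langle e,w\rangle^2>\gamma$.*

*Proof.* Summing over the columns of $V_j$ shows that it suffices to have $w^\intercal\Gamma_jw>\gamma\operatorname{Tr}\Gamma_j$ for some $j$. If $\|J\cdot w\|_m>\delta\|J\|_m$, this holds for $j=0$, because $\operatorname{Tr}\Gamma_0=\|J\|_m^2$.

Otherwise, let $j\le D$ be minimal with $\|c_w^jJ\|_m>\delta^j\|J\|_m$. For any fixed $H$,

$$\mathbb E\|c_{w_i}H\|_m^2=\|c_wH\|_m^2+s\|\partial H\|_m^2 .$$

Iterating this identity gives $\mathbb E\,w^\intercal\Gamma_jw\ge\|c_w^jJ\|_m^2>\delta^{2j}\|J\|_m^2$.

Moreover $\operatorname{Tr}\Gamma_j=\|\partial\, c_{w_1}\cdots c_{w_{j-1}}J\|_m^2$. The same identity, (8) and the minimality of $j$ give

$$\mathbb E\operatorname{Tr}\Gamma_j=\sum_{i=0}^{j-1}\binom{j-1}{i}s^{j-1-i}\|\partial^{j-i}c_w^iJ\|_m^2\le B^2(\delta^2+sB^2)^{j-1}\|J\|_m^2\le3B^2\delta^{2j-2}\|J\|_m^2 .$$

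So $\gamma\operatorname{Tr}\Gamma_j-w^\intercal\Gamma_jw$ has negative mean. It is a polynomial of degree at most $2D$ in the $g_i$, and (A2) concludes. ∎

### B.5 The denoiser

Let $n_0=\lceil2\rho/\gamma\rceil=O(D^2)$, and let $N=C_0D\log p$ with $C_0$ large. Fix $\vartheta$ with $q_1/q<\vartheta^2<1$.

By (A1), split the input into one copy of $v$ with noise variance $\vartheta^2\sigma^2$ and $n_0D$ further copies with noise variance $s_1=O(D^3/p)$. Since $D\le p^{1/9}$, for large $p$ we have

$$2s_1\le s_0,\qquad\sqrt{s_1N}=O\big(D^2\sqrt{\log p/p}\big)=o(\gamma).\tag{10}$$

Re-noise the first copy as in (A4), obtaining a list $\mathcal X$ of $p^{O(D)}$ points. Start from $m=0$ and perform $n_0$ rounds. Each round uses $D$ new copies of $v$, as follows.

1. Take as candidates $m$ and $(1-\lambda)m$, where $\lambda=\varepsilon/(8\rho)$.
2. If $\|m\|^2\le q_2$, subtract $m$ from $D-1$ of the copies. Re-noise this tuple to variance $2s_1$ as in (A4). For every resulting tuple and every $x\in\mathcal X$, compute $\mathcal E$ and add the candidates $m\pm\sqrt\gamma\,e$ for $e\in\mathcal E$.
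3. Project all candidates on the ball $\|m\|^2\le\rho$. Replace $m$ by the candidate closest to the last copy.

The output is the final $m$. The total cost is $p^{O(D)}$.

*Proof of Theorem 1.* The copies used in a round are independent of all earlier computations. Outside an event of probability $O(n_0e^{-N})\le p^{-b}$, the following three statements therefore hold.

- The list $\mathcal X$ contains a point $x$ with $\Phi(x)<0$, by (6) and (A4).
- In every round with $\|m\|^2\le q_2$, step 2 finds $e$ with $\langle e,v-m\rangle^2>\gamma$. Indeed, $v-m$ is not light for $(x,m)$ by Lemma B.2, so Lemma B.3 and (A4) apply.
- In every round, the selected candidate has gain within $\gamma/2$ of the best one. Indeed, if the last copy is $v+\sqrt{s_1}\,g$, a union bound gives $|\langle g,v-m'\rangle|\le C\sqrt N$ for all candidates $m'$, and (10) applies.

Suppose that $\operatorname{gain}(m)\le q_3$ at the start of a round. If $\|m\|^2\le q_2$, one of $m\pm\sqrt\gamma\,e$ increases the gain by $2\sqrt\gamma\,|\langle e,v-m\rangle|-\gamma\ge\gamma$. If $\|m\|^2>q_2$, then

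$$\operatorname{gain}((1-\lambda)m)-\operatorname{gain}(m)=\lambda\big(\|m\|^2-\operatorname{gain}(m)\big)-\lambda^2\|m\|^2\ge\frac{\lambda\varepsilon}4-\lambda^2\rho\ge\gamma .$$

The projection in step 3 does not decrease the gain.

Thus the gain increases by at least $\gamma/2$ whenever it is at most $q_3$, and it never decreases by more than $\gamma/2$. It starts at $0$, so after $n_0$ rounds it is at least $q_3-\gamma/2\ge q-\varepsilon$. ∎

## C Proof of the optimality of AMP

We return to the original normalization. Choose levels $q_{(1)}<\dots<q_{(T)}=q$ with $q_{(t+1)}\le(1+\varepsilon/8)q_{(t)}$. Since $q_F(v)\ge q_{(t)}$, Theorem 1 provides a denoiser $\eta_t$ with gain at least $(1-\varepsilon/8)q_{(t)}$ at noise variance $\Delta/q_{(t)}$. We take its failure probability to be at most $p^{-b}$, with $b=2T+2$.

**Gaussian representation.** Condition on the seed, $\tau$, the internal randomness, and the vectors $(\mathrm I-P_s)\xi e_s$ for $s<t$. These determine $e_t$. By induction and rotation invariance, the compression of $\xi$ to the range of $\mathrm I-P_{t-1}$ is still a GOE matrix. Hence, with independent Gaussian vectors $\tilde g^t$, the vectors

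$$g^t=(\mathrm I-P_t)\xi e_t+P_t\tilde g^t$$

are independent standard Gaussians.

Let $a_t=\langle v,e_t\rangle/\sqrt p$. Both $\alpha_t-a_t$ and $\theta-1$ are $O_{\mathbb P}(p^{-1/2})$, and $\|P_t\tilde g^t\|=O_{\mathbb P}(1)$. Since $P_tv=\sqrt p\sum_{s\le t}a_se_s$, we obtain

$$\big\|B^t-\alpha_tv-\sqrt{\Delta'}\,g^t\big\|=O_{\mathbb P}(1).\tag{11}$$

**Induction.** We show that, with probability $1-o(1)$, we have $A_t\ge(1-\varepsilon/2)q_{(t)}$ and $\eta_t$ succeeds. The bound on $A_1$ holds because $\|v\|^2\ge qp$ gives $a_1^2\ge q_{(1)}-o_{\mathbb P}(1)$.

Assume the bound on $A_t$. By (11),

$$x^t=v+h+\sqrt{\Delta/q_{(t)}}\,\Big(\sum_{s\le t}\omega_sg^s+\sqrt{1-\|\omega\|^2}\;g\Big),$$

where $g$ is the fresh noise, $\|h\|=O_{\mathbb P}(1)$, and $\|\omega\|^2=(1-\varepsilon)q_{(t)}/A_t\le1-\varepsilon/2$.

The pair $(\omega,h)$ may depend on the $g^s$, so we need a uniform estimate. For deterministic $(\omega,h)$, let $f(\omega,h)$ be the failure probability of $\eta_t$ on this input, conditionally on $g^1,\dots,g^t$. Then $\mathbb Ef(\omega,0)\le p^{-b}$.

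Take a $1/p$-net of the admissible $\omega$, with at most $(3p)^T$ points. By Markov's inequality, with probability $1-o(1)$ we have $f(\omega,0)\le p^{-b/2}$ on the whole net. Fact (A3) then gives $f(\omega,h)=o(1)$ on the net, uniformly over $\|h\|^2\le\log\log p$. When all $\|g^s\|\le2\sqrt p$, moving $\omega$ to the net changes the conditional law of the input by $O(p^{-1/2})$ in total variation. So $\eta_t$ succeeds with probability $1-o(1)$.

Finally, $m^t$ lies in the range of $P_{t+1}$, so

$$\sum_{s\le t+1}a_s^2\ge\operatorname{gain}(m^t)\ge(1-\varepsilon/4)\,q_{(t+1)}.$$

This gives the bound on $A_{t+1}$ and proves Theorem 2. ∎

## D Proof of the transition for Lipschitz generative priors

The Gaussian Poincaré inequality gives $\Sigma\preceq L^2\mathrm I$. It also gives $\operatorname{Var}(v^\intercal Av)=O(p)$ for every deterministic $A$ of bounded operator norm.

### D.1 Two tools

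**Stein kernel.** We use the construction of [19]. Let $z_s=sz+\sqrt{1-s^2}\,z'$, with $z'$ an independent copy of $z$. The Gaussian covariance identity shows that $\mathsf S(v)=\mathbb E\big[\int_0^1DG(z_s)DG(z)^\intercal ds\,\big|\,v\big]$ satisfies

$$\mathbb E[v_if(v)]=\mathbb E\sum_j\mathsf S_{ij}(v)\,\partial_jf(v),\qquad\|\mathsf S\|_{\rm op}\le L^2,\qquad\mathbb E\,\mathsf S=\Sigma.\tag{12}$$

**Decoupling.** Let $A$ be an $\mathcal F$-measurable matrix of bounded operator norm. Suppose that the conditional law of $z$ given $\mathcal F$ has mean relative entropy $O(\lambda^2p)$ with respect to $\mathcal N(0,\mathrm I_k)$, where $|\lambda|\le1$. Then

$$\mathbb E\,v^\intercal Av=\mathbb E\operatorname{Tr}(A\Sigma)+O(|\lambda|p).\tag{13}$$

Indeed, Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ [20] couples $v$ to a prior sample $v_0$, independent of $\mathcal F$, with $\mathbb E\|v-v_0\|^2=O(\lambda^2p)$. Cauchy–Schwarz then gives (13). We also use (13) with $G$ equal to the identity.

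### D.2 Estimation above the threshold

**Lemma D.1.** *Let $y=\sqrt r\,v+g$ with $r\le1$. Then $\mathbb E\|\mathbb E[v|y]\|^2=r\operatorname{Tr}\Sigma^2+O(r^{3/2}p)$, with a constant depending only on $L$.*

*Proof.* Applying (12) to $f$ times the likelihood gives

$$\mathbb E[v_if\,|\,y]=\mathbb E\Big[\sum_j\mathsf S_{ij}\big(\partial_jf+\sqrt r\,g_jf\big)\,\Big|\,y\Big],\qquad g=y-\sqrt r\,v.\tag{14}$$

Put $\bar{\mathsf S}=\mathbb E[\mathsf S|y]$. Taking $f=1$ gives $\mathbb E[v|y]=\sqrt r\,\bar{\mathsf S}y-r\,\mathbb E[\mathsf Sv|y]$. It therefore suffices to show that $\mathbb E\|\bar{\mathsf S}y\|^2=\operatorname{Tr}\Sigma^2+O(\sqrt r\,p)$.

Let $v'$ be a second posterior sample, independent of $v$ given $y$. Let $P_0=\mathcal N(0,\mathrm I_p)$. Conditional independence gives $I(y;v,v')\le2I(y;v)$, so

$$\mathbb E\,\mathrm{KL}(P_{y|v,v'}\|P_0)\le2I(y;v)+\mathrm{KL}(P_y\|P_0)\le2\,\mathbb E\,\mathrm{KL}(P_{y|v}\|P_0)=r\operatorname{Tr}\Sigma .$$

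Also $I(z;y)\le r\operatorname{Tr}\Sigma/2$. Writing $\approx$ for equality up to $O(\sqrt r\,p)$, we obtain

$$\mathbb E\|\bar{\mathsf S}y\|^2=\mathbb E\,y^\intercal\mathsf S(v)^\intercal\mathsf S(v')y\approx\mathbb E\langle\mathsf S,\bar{\mathsf S}\rangle\approx\mathbb E\,v^\intercal\bar{\mathsf S}v\approx\mathbb E\operatorname{Tr}(\bar{\mathsf S}\Sigma)=\operatorname{Tr}\Sigma^2 .$$

The first approximation is (13) for $y$ given $(v,v')$. The second is (14) with $f=(\bar{\mathsf S}v)_i$, summed over $i$. The third is (13) for $z$ given $y$. ∎

*Proof of Theorem 3(ii).* By Lemma D.1, every denoiser at noise variance $\Delta/q$ has expected gain at most $q\Delta_c/\Delta+Cq^{3/2}+o(1)$. Since $\Delta>\Delta_c$, we can fix $q\le\varepsilon$ and $\varepsilon'>0$ such that this is at most $q-2\varepsilon'$ for large $p$. Let $K\ge4\Delta/q^2$.

Suppose that $\mathbb P[q_F(v)\ge q]\ge c$ along a subsequence. The set $\mathcal Z$ of latent vectors with $q_F(G(z))\ge q$ and $\|G(z)\|^2\le2L^2p$ then has measure at least $c/2$. By Gaussian concentration, $z$ lies within distance $(\log p)^{1/4}$ of $\mathcal Z$ with probability $1-o(1)$.

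Apply Theorem 1, with accuracy $\varepsilon'$ and $b=1$, to a nearby spike in $G(\mathcal Z)$. By (A3), $\eta_F$ still succeeds with probability $1-o(1)$ when its input is centered at $v$. The gains for the two spikes differ by $o(1)$. Since the gain is bounded in $L^2$, its expectation is at least $q-\varepsilon'-o(1)$. This is a contradiction. ∎

### D.3 Detection above the threshold

We need a moderate deviation bound for the inner product of two independent spikes $v,v'$. The corresponding central limit theorem for log-concave laws is studied in [21].

*Proof of Theorem 3(iii).* Let $\Lambda(\lambda)=\log\mathbb Ee^{\lambda\langle v,v'\rangle}\ge0$. Using $\mathbb Ee^{\langle h,v\rangle}\le e^{L^2\|h\|^2/2}$ twice,

$$e^{\Lambda(\lambda)}\le\mathbb Ee^{\lambda^2L^2\|v\|^2/2}=\mathbb Ee^{\lambda L\langle v,g\rangle}\le\mathbb Ee^{\lambda^2L^4\|g\|^2/2}.$$

So $\Lambda(\lambda)\le C\lambda^2p$ for $|\lambda|\le c$. By convexity, the law of the two latent vectors tilted by $e^{\lambda\langle v,v'\rangle}$ has relative entropy $\lambda\Lambda'-\Lambda\le\Lambda(2\lambda)=O(\lambda^2p)$.

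Write $\mathbb E_\lambda$ for the tilted expectation, and $\approx$ for equality up to $O(|\lambda|p)$. Using (12), (13), (12) and (13) in turn,

$$\Lambda'(\lambda)/\lambda=\mathbb E_\lambda\,v'^\intercal\mathsf S(v)v'\approx\mathbb E_\lambda\operatorname{Tr}(\mathsf S(v)\Sigma)\approx\mathbb E_\lambda\,v^\intercal\Sigma v\approx\operatorname{Tr}\Sigma^2 .$$

Fix $\Delta_1\in(\Delta_c,\Delta)$. It follows that $\Lambda(\lambda)\le\lambda^2p\Delta_1/2$ for $|\lambda|$ below a small constant and $p$ large.

By the formula for Gaussian additive models [17], the best constant in (iii) at degree $D$ is

$$\sum_{d=0}^D\frac{\mathbb E\langle v,v'\rangle^{2d}}{(2p\Delta)^d\,d!}.$$

For $1\le d\le cp$, use $x^{2d}\le(2d/e\lambda)^{2d}e^{\lambda|x|}$ with $\lambda^2=2d/(p\Delta_1)$, together with $d!\ge(d/e)^d$. The $d$-th term is then at most $2(\Delta_1/\Delta)^d$, so the sum is bounded. ∎

### D.4 Random matrix analysis of LAMP

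*Proof of Theorem 3(i).* Let

$$H=H_0+\theta aa^\intercal,\qquad H_0=\Sigma^{1/2}\big(\sqrt{\Delta/p}\;\xi-\rho_p\mathrm I\big)\Sigma^{1/2},\qquad a=\Sigma^{1/2}v/\sqrt p .$$

The matrices $H$ and $\Delta\Gamma$ have the same nonzero eigenvalues. When $\lambda_{\max}(H)>0$ we have $\hat v=\Sigma^{1/2}u$, with $u$ a leading unit eigenvector of $H$. Then $\|\hat v\|\le L$ and

$$\theta\langle\hat v,v\rangle^2/p\ge\lambda_{\max}(H)-\lambda_{\max}(H_0).$$

It suffices to show that $\lambda_{\max}(H_0)\le\Delta-c$ and $\lambda_{\max}(H)\ge\Delta-o(1)$ with high probability.

**The bulk.** The process $2\|b\|\langle g,b\rangle$ has larger increments than $b^\intercal\xi b$. Indeed, the difference of their increment variances is

$$2(\|b\|^2-\|b'\|^2)^2+4(\|b\|\|b'\|-\langle b,b'\rangle)^2\ge0.$$

With $b=\Sigma^{1/2}u$, the Sudakov–Fernique inequality gives

$$\mathbb E\lambda_{\max}(H_0)\le\mathbb E\max_{\|u\|=1}\Big[2\sqrt{\Delta/p}\,\|b\|\langle g,b\rangle-\rho_p\|b\|^2\Big].\tag{15}$$

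Fix $s>0$ with $\Delta+sL^2<\Delta_c$. Then

$$\frac\Delta p\operatorname{Tr}\big(\Sigma(\Delta+s\Sigma)^{-1}\big)\le\rho_p-s\,\frac{\Delta_c-o(1)}{\Delta+sL^2}\le\rho_p-s-c.$$

Hence there is a constant $\lambda\in(0,\Delta)$ such that $\frac\Delta p\,g^\intercal\Sigma(\lambda+s\Sigma)^{-1}g\le\rho_p-s$, outside an exponentially unlikely event.

When this holds, Cauchy–Schwarz gives $\frac\Delta p\langle g,b\rangle^2\le(\rho_p-s)(\lambda+s\|b\|^2)$. By the arithmetic-geometric mean inequality, the bracket in (15) is then at most $\lambda$. So $\mathbb E\lambda_{\max}(H_0)\le\lambda+o(1)$. Gaussian concentration gives $\lambda_{\max}(H_0)\le\Delta-c$ with probability at least $1-e^{-cp}$.

**The outlier.** Let $R=(\Delta+i/p-H_0)^{-1}$ and $\psi_j=\mathbb E\operatorname{Tr}(\Sigma^jR)/p$. The norm of $R$ is always at most $p$, and it is bounded outside an exponentially unlikely event. These normalized traces therefore concentrate, by the Poincaré inequality.

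Multiply $(\Delta+i/p-H_0)R=\mathrm I$ by $\Sigma^j$, take the trace, and integrate by parts in $\xi$. This gives

$$\Delta\psi_j+(\rho_p-\Delta\psi_1)\,\psi_{j+1}=\operatorname{Tr}\Sigma^j/p+o(1).$$

For $j=1$ this reads $(\rho_p-\Delta\psi_1)(\psi_2-1)=o(1)$. If the first factor vanishes along a subsequence, the equation for $j=2$ gives $\psi_2\to\Delta_c/\Delta>1$. Every limit point of $\psi_2$ is therefore at least $1$.

Let $r=(\Delta-H_0)^{-1}a$. Since $v$ is independent of $H_0$, concentration of quadratic forms gives $\langle a,r\rangle\ge1-o_{\mathbb P}(1)$. Hence

$$r^\intercal(H-\Delta)r=\theta\langle a,r\rangle^2-\langle a,r\rangle\ge-o_{\mathbb P}(1).$$

Moreover $\|r\|\ge\langle a,r\rangle/\|a\|\ge c$ with high probability. Thus $\lambda_{\max}(H)\ge\Delta-o_{\mathbb P}(1)$. ∎

## References

[1] B. Aubin, B. Loureiro, A. Maillard, F. Krzakala, L. Zdeborová. The spiked matrix model with generative priors. arXiv:1905.12385, 2019.

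[2] S. Venkatakrishnan, C. Bouman, B. Wohlberg. Plug-and-play priors for model based reconstruction. *IEEE GlobalSIP*, 2013.

[3] C. Metzler, A. Maleki, R. Baraniuk. From denoising to compressed sensing. *IEEE Trans. Inf. Theory*, 2016.

[4] R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Information and Inference*, 2020.

[5] T. Schramm, A. S. Wein. Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*, 2022.

[6] A. Montanari, A. S. Wein. Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996, 2022.

[7] Y. Sohn, A. S. Wein. Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407, 2025.

[8] Z. Li. Almost sharp equivalence between approximate message passing and low-degree polynomials. arXiv:2609.06988, 2026.

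[9] D. Fu, C. Jones, Y. Sohn, A. S. Wein. Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830, 2026.

[10] J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[11] K. Tsirkas, L. Wang, I. Zadik. The monotonicity of the Franz–Parisi potential is equivalent with low-degree MMSE lower bounds. arXiv:2603.20070, 2026.

[12] J. Cocola, P. Hand, V. Voroninski. Nonasymptotic guarantees for spiked matrix recovery with generative priors. arXiv:2006.07953, 2020.

[13] L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.

[14] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. *STOC*, 2015.

[15] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

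[16] A. Montanari, Y. Wu. Statistically optimal first-order algorithms: a proof via orthogonalization. *Information and Inference*, 2024.

[17] D. Kunisky, A. S. Wein, A. S. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636, 2019.

[18] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

[19] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.

[20] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[21] H. Jiang, Y. T. Lee, S. Vempala. A generalized central limit conjecture for convex bodies. *Geometric Aspects of Functional Analysis*, 2020.
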